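# How Far Away Are the Ideal Distributions? An Exact Answer Using Neyman–Pearson Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta et al. showed that the trade-off between fairness and accuracy disappears when accuracy is measured on suitable ideal distributions. They proposed choosing the ones closest to the data in Kullback–Leibler divergence, which is a non-convex, infinite-dimensional problem. Under an explicit condition, we prove that its value is exactly $\frac12\log\frac1{1-\alpha}$, where $\alpha$ is the false positive rate of the Neyman–Pearson detector at the target false negative rate. With $n$ i.i.d. features, the formula holds for every fixed per-feature gap in separability once $n$ is large. It starts to hold when the total gap reaches $\frac12\log n$, up to an additive constant. On $n$ copies of the Gaussian example of Dutta et al., their construction costs $n/4$, while the optimum is $\Theta(n^{-3/4}e^{-n/2})$. The nearest ideal distributions turn out to be the given ones with the detector's false positives deleted.

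## 1 Introduction

This paper concerns a question raised by the mismatched hypothesis testing view of fair classification:

*How much must biased data change before fairness and accuracy agree?*

Dutta, Wei, Yueksel, Chen, Liu and Varshney [1] trace the trade-off to a gap in *separability*: the two label classes have smaller Chernoff information in one group than in the other. By exponential tilting, they construct *ideal distributions* for the less separable group whose Bayes detector is fair on the given data. They recommend measuring accuracy on such distributions. Since many exist, their optimization (4) selects the one nearest to the data in Kullback–Leibler (KL) divergence. Their construction gives a feasible point, but the optimal value and the optimizer are left open.

We show that the construction can be improved by an exponential factor, and we prove a lower bound that matches the improvement exactly. There are four contributions.

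- *Bounds for all distributions:* Theorem 1 bounds the optimal value on both sides using one point of the ROC curve. It also covers exact equal opportunity in place of its Chernoff approximation.
- *The exact value and the optimizer:* Theorem 2 gives a non-asymptotic condition under which the upper bound is an equality, and identifies the limit of every minimizing sequence.
- *A sharp threshold:* Theorem 3 shows when the formula holds for i.i.d. features. Whenever the fair detector has a positive error exponent, the distance to the ideal distributions is asymptotic to the accuracy that fairness costs on the given data (Corollary 1).
- *Numerical example:* With nine copies of the example in [1], the optimum is more than $10^4$ times smaller than the cost of tilting.

**Related Work:** The closest later work is by Sharma et al. [2], who note that the optimization of [1] is not known to be efficiently solvable. They study a different program, which requires fairness for every misclassification cost, within normal and log-normal families. They transfer error rates between given and ideal data by Pinsker's inequality. That route gives a lower bound quadratic in the lost accuracy, whereas ours is linear in the regime above. Nichani et al. [3] study the separability gap under privacy noise. Optimal fair classifiers on a fixed distribution are characterized in [4, 5]. We know of no earlier solution of the optimization in [1].

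Our upper bound uses a known idea. Restricting a distribution to a Neyman–Pearson region is what links smooth Rényi divergence of order zero to hypothesis testing; see [6, Appendix A]. Gour [7] gives a closed form for smoothed classical divergences. In the problem studied here, both distributions move, and their likelihood ratio is evaluated on the original data. Our main contribution is the exact converse for this problem.

KL neighborhoods also appear in robust detection. Levy [8] finds least favorable densities, and the geometric-mean segment in his solution parallels our Lemma 1(a). Boroumand and Guillén i Fàbregas [9] find worst-case exponents of mismatched tests under small per-letter perturbations.

**Remark 1 (Scope).** As in [1], distributions are known, priors are equal, and detectors may depend on the group. The closed form can fail for very small gaps. There we obtain bounds but not the exact value.

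## 2 Preliminaries

**Setup:** Let $P_0,P_1$ be the feature densities of the unprivileged group under labels $0,1$, and let $Q_0,Q_1$ be those of the privileged group. A density and its measure share a symbol, and logarithms are natural. The Chernoff information is

$$\mathrm C(P_0,P_1)=-\log\inf_{0<s<1}\int P_0^sP_1^{1-s}.$$

We assume:

- **(A1)** The densities are strictly positive with respect to an atomless $\sigma$-finite measure.
- **(A2)** $0<\mathrm C(P_0,P_1)<c$, where $c=\mathrm C(Q_0,Q_1)$.

Discrete features are covered by appending an independent uniform variable. Our lower bounds also hold without it, because appending it only enlarges the feasible set.

For strictly positive densities $\widetilde P_0,\widetilde P_1$, define

$$K=\tfrac12\mathrm D(\widetilde P_0\|P_0)+\tfrac12\mathrm D(\widetilde P_1\|P_1),\qquad E_{\rm FN}=-\log\inf_{s>0}\int P_1\,(\widetilde P_0/\widetilde P_1)^s .$$

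Thus $E_{\rm FN}$ is the Chernoff exponent of the false negative rate (FNR), on the given data, of the ideal Bayes detector $\log(\widetilde P_1/\widetilde P_0)\ge0$. Optimization (4) of [1] is

$$V=\inf\{K:\ E_{\rm FN}=c\}.\tag{1}$$

We also consider a version with exact equal opportunity, in which $\beta$ is the actual FNR of the privileged group:

$$V_{\rm EO}(\beta)=\inf\{K:\ P_1(\widetilde P_0>\widetilde P_1)=\beta\}.$$

**Background on Neyman–Pearson Detectors:** Put $S=\log(P_0/P_1)$. Given $\beta\in(0,1)$, (A1) lets us choose a real $t$ and a set $A$ with

$$\{S>t\}\subseteq A\subseteq\{S\ge t\},\qquad P_1(A)=\beta .$$

The detector that predicts $0$ on $A$ has FNR $\beta$ and false positive rate $\alpha=P_0(A^c)$, the smallest possible at that FNR. The Bayes error is $P_e^*=\frac12\int\min\{P_0,P_1\}$. We call

$$\Delta=\tfrac12(\alpha+\beta)-P_e^*$$

the *price of fairness*. For problem (1) we always take $\beta=e^{-c}$, the Chernoff bound on the FNR of the privileged group.

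**Goals:** We want to determine $V$, describe the pairs that approach it, and compare it with $\Delta$.

## 3 Main Results

### 3.1 Deleting False Positives: Bounds for All Distributions

Tilting alters $P_0$ everywhere. A cheaper change is to remove the part of $P_0$ outside $A$ and renormalize.

**Theorem 1 (Two-Sided Bound).** *Under (A1) and (A2),*

$$\Big(\sqrt{\alpha/2}-\sqrt{P_e^*}\Big)_+^2\ \le\ V\ \le\ \frac12\log\frac1{1-\alpha}.$$

*The upper bound holds even among pairs with $\widetilde P_1=P_1$ and $\mathrm C(\widetilde P_0,\widetilde P_1)=c$. Both bounds also hold for $V_{\rm EO}(\beta)$, with the corresponding $\alpha$, whenever $0<\beta<P_1(S>0)$.*

The proof is in Appendix B. When $P_e^*\ll\alpha\ll1$, both bounds are asymptotic to $\alpha/2$.

### 3.2 A Matching Converse: The Nearest Ideal Distributions

Define the rescaled likelihood ratio and threshold

$$r=\frac{e^S}{1-\alpha},\qquad\gamma=\frac{e^t}{1-\alpha},$$

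and write $\mathbb E$ for expectation under $P_1$.

**Theorem 2 (Exact Solution).** *Suppose that $\gamma\ge12$ and*

$$\mathbb E\min\{(\sqrt r-1)_+^2,\,2\gamma\}>\mathbb E\min\{r,\gamma\}.\tag{2}$$

*Then*

$$V=\frac12\log\frac1{1-\alpha}.\tag{3}$$

*If also $P_1(S=t)=0$, every minimizing sequence for (1) converges in total variation to $\big(P_0(\cdot\mid A),\,P_1\big)$.*

Condition (2) compares two one-dimensional integrals. For large $\gamma$, replacing $r$ by $(\sqrt r-1)_+^2$ loses little near the threshold, while doubling the cap gains at least $\gamma P_1(r\ge2\gamma)$.

The proof, in Appendix C, uses $\gamma$ as a Lagrange multiplier and bounds the Lagrangian separately at each feature value. The difficulty is that a feasible pair may use any Chernoff parameter $s$. The next lemma treats its different ranges. Let $\varphi(y,r)=y\log(y/r)-y+r\ge0$.

**Lemma 1 (Pointwise Bounds).** *Let $y_0,y_1,r,s>0$ and $\gamma\ge12$. Put*

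$$\rho=y_0/y_1,\qquad J=\varphi(y_0,r)+\varphi(y_1,1),\qquad F=J+\gamma\rho^s.$$

*(a) If $\rho\le1$, then $J\ge(\sqrt r-1)_+^2$.*

*(b) If $s\le\frac12$, then $F\ge\min\{r,\gamma\}$. If moreover $\rho<1$ and $r>\gamma$, then $F\ge(r+\gamma)/2$.*

*(c) If $s\ge\frac12$, then $F\ge\min\{(\sqrt r-1)_+^2,2\gamma\}$.*

*(d) If $\gamma\ge81$, $\lambda=\log\gamma$ and $\frac12\le s\le\lambda/(12\log\lambda)$, then $F\ge\min\{r,2\gamma\}-5/\lambda^2$.*

Part (b) shows that no pair with $s\le\frac12$ beats deletion. Part (c) and condition (2) exclude larger $s$. Part (d) is needed for the largest gaps in the next subsection.

### 3.3 Independent Features: A Sharp Threshold and an Exponential Saving

Let $P_i=R_i^{\otimes n}$ for fixed densities $R_0\ne R_1$ satisfying (A1). Assume that

$$\psi(u)=\log\int R_0^uR_1^{1-u}$$

is finite for all real $u$. Put $C_1=\mathrm C(R_0,R_1)$ and $D_1=\mathrm D(R_0\|R_1)$. Then $C_1<D_1$, and the separability gap is $c-nC_1$.

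**Theorem 3 (Range of the Formula).** *There is a constant $L$, depending only on $R_0,R_1$, such that for all large $n$:*

1. *If $nC_1<c\le nC_1+\frac12\log n-L$, then $V<\frac12\log\frac1{1-\alpha}$.*
2. *If $nC_1+\frac12\log n+L\le c\le nD_1$, then (3) holds.*

*Moreover, for every fixed $c_1>C_1$, formula (3) holds with $c=nc_1$ for all large $n$. If $S$ has no atoms, minimizing sequences converge as in Theorem 2 in all these cases of equality.*

The threshold is where $e^{-c}$ falls below the actual Bayes FNR of the unprivileged group, which has order $n^{-1/2}e^{-nC_1}$.

To compare with [1], let $c=nc_1$ with $c_1>C_1$. Suppose that $c_1=u\psi'(u)-\psi(u)$ for some $u>0$, and put $\tau=\psi'(u)>0$. Such a $u$ always exists when $c_1<D_1$, and then $u<1$. The fair detector of [1, Lemma 5] predicts $0$ on $\{S>n\tau\}$. For $c_1<D_1$, its error exponent is $n(c_1-\tau)>0$.

**Corollary 1 (Size of the Improvement).** *In this setting, as $n\to\infty$:*

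1. *Every feasible pair of i.i.d. distributions, including the tilted pair of [1], costs $\Omega(n)$.*
2. *If $c_1<D_1$, then*
$$V=(1+o(1))\,\Delta=\Theta\big(n^{-1/(2u)}e^{-n(c_1-\tau)}\big).$$
*Likewise $V_{\rm EO}(\beta)=(1+o(1))\Delta$ for any $\beta=e^{-nc_1+o(n)}$, with $\Delta$ taken at that $\beta$.*
3. *If $c_1<D_1$, some feasible pair of cost $O(e^{-n(c_1-\tau)})$ has Chernoff information $c$ and has exactly the fair detector of [1] as its Bayes detector.*
4. *If $c_1>D_1$, then $V=\frac n2(c_1-\tau)+O(\log n)$.*

Part 3 shows that the exponential saving is compatible with both properties guaranteed by [1, Theorem 2]. The rates in parts 2 and 4 are the classical exponents of Hoeffding [10] and of Han and Kobayashi [11]. Appendix D contains the proofs.

## 4 Numerical Example

**Example 1.** Take $n$ independent copies of the example in [1]. Each feature is $\mathcal N(1,1)$ or $\mathcal N(4,1)$ in the unprivileged group, and $\mathcal N(0,1)$ or $\mathcal N(4,1)$ in the privileged group.

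**Tilting:** The construction of [1] takes $\widetilde P_0=Q_0$ and $\widetilde P_1=P_1$, at cost $n/4$.

**The Optimum:** Here $\psi(u)=\frac92u(u-1)$ and $c_1=2$, so $u=\frac23$ and $\tau=\frac32$. Corollary 1 gives $V=\Theta(n^{-3/4}e^{-n/2})$.

**Few Features:** For $n=1$ we have $\alpha\approx0.029$. Theorem 1 gives $V<0.015$, against $0.25$ for tilting.

For $n=9$, a sufficient statistic is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(9,1)$ under $P_1$. At $\beta=e^{-18}$ its threshold is about $3.461$, so $\alpha\approx2.69\times10^{-4}$ and $\gamma\approx1.15\times10^4$. The two sides of (2) are Gaussian integrals, approximately $5.5\times10^{-4}$ and $4.4\times10^{-4}$. Theorem 2 gives $V\approx1.3\times10^{-4}$, against $2.25$ for tilting.

## 5 Discussion

Ideal distributions remove the trade-off from the accuracy measure, but its size reappears as their distance from the data. In the regime of Corollary 1(2), the KL distance in nats and the lost accuracy agree to first order. This also holds for exact equal opportunity, so it is not an effect of the Chernoff approximation.

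The form of the optimizer matters if ideal distributions are used as a benchmark. Under Theorem 2, evaluating the Neyman–Pearson detector on the nearest ideal distributions amounts to discarding its false positives. KL proximity alone therefore does not select an independent standard of accuracy. Structural restrictions change the answer: requiring i.i.d. features raises an exponentially small cost to a linear one.

The exact value of (1) below the threshold of Theorem 3 remains open.

## A Background Lemmas

Throughout the appendices we abbreviate

$$p=P_0,\quad q=P_1,\quad a=\widetilde P_0,\quad b=\widetilde P_1,\quad m=1-\alpha=p(A).$$

### A.1 Proof of Lemma 1

For $k>0$ we have $\varphi(y,r)=\varphi(y,kr)+y\log k+(1-k)r$. Applying this to both terms of $J$ gives

$$J\ge(1-k)r+1-l\qquad\text{whenever }k,l>0\text{ and }k^\rho l\ge1.\tag{4}$$

Write $w=\sqrt\rho$.

(a) For $r\le1$ there is nothing to prove. For $r>1$, take $k=r^{-1/2}$ and $l=r^{1/2}$.

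(b) If $\rho\ge1$, then $F\ge\gamma$. Otherwise take $k=w/2$ and $l=1+\gamma w/2$. Concavity of the logarithm and $w\log(2/w)\le2/e$ give

$$\log l\ge w\log(1+\gamma/2)\ge w\ge w^2\log(2/w),$$

so (4) applies. Since $\rho^s\ge w$, we get $F\ge(1-w/2)r+(w/2)\gamma$. Both claims follow.

(c) For $\rho\le1$ use (a). For $\rho\ge1$ we prove the stronger bound

$$F\ge\min\{r,2\gamma\}.\tag{5}$$

It is immediate if $\rho\ge4$. For $1\le\rho\le4$, take $k=2w/5<1$ and $l=1+\gamma w/5$. Then

$$w^2\log\frac5{2w}\le\frac{25}{8e}<\log3.4\le\log l,$$

so (4) applies. Again $\rho^s\ge w$, which gives $F\ge(1-k)r+2\gamma k$.

(d) For $\rho\ge1$ use (5). For $\rho<1$ and $k<1$, taking $l=k^{-\rho}$ gives

$$F\ge\min\{r,2\gamma\}-2\gamma k-(k^{-\rho}-1)+\gamma\rho^s .$$

If $\rho\le\lambda^{-3}$, take $k=\gamma^{-2}$. The subtracted terms total at most $2/\gamma+e^{2/\lambda^2}-1\le5/\lambda^2$. If $\rho>\lambda^{-3}$, take $k=\gamma^{-1/2}$. They now total at most $3\sqrt\gamma\le\gamma^{3/4}\le\gamma\rho^s$. ∎

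### A.2 Properties of the constraint

**Lemma 2.** *If $(a,b)$ is feasible for (1), then $\int q(a/b)^s=\beta$ for some $s>0$.*

*Proof.* By Fatou's lemma, the integral is lower semicontinuous in $s\in[0,\infty)$. It equals $1>\beta$ at $s=0$. Since $c>0$, we have $a\ne b$ and hence $q(a>b)>0$. The integral therefore tends to infinity with $s$, and its infimum $\beta$ is attained at a positive $s$. ∎

We call such an $s$ a *parameter* of the pair.

**Lemma 3.** *Let $g$ be a density, possibly with zeros, such that $\int g^sq^{1-s}<e^{-c}$ for some $s\in(0,1)$. Let $h\in\{p,q\}$. Then there is $\varepsilon\in(0,1)$ such that $a=(1-\varepsilon)g+\varepsilon h$ has $\mathrm C(a,q)=c$, and $(a,q)$ is feasible for (1). If $h=q$, then $\varepsilon\le e^{-c}$.*

*Proof.* The function $N(\varepsilon)=e^{-\mathrm C(a,q)}$ is an infimum of concave functions, so it is concave and continuous on $(0,1)$. From $a\ge\varepsilon h$ and subadditivity of $y\mapsto y^s$,

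$$\varepsilon e^{-\mathrm C(h,q)}\le N(\varepsilon)\le\int g^sq^{1-s}+\varepsilon^s .$$

Thus $N<e^{-c}$ near $0$ and $N>e^{-c}$ near $1$, so $N=e^{-c}$ somewhere. The left inequality also gives the last claim. Finally, $\int q(a/q)^v\ge1$ for $v\ge1$ by Jensen's inequality, so the pair $(a,q)$ has $E_{\rm FN}=\mathrm C(a,q)$. ∎

### A.3 Tail estimates for independent features

In the setting of Section 3.3, $\psi$ is smooth and strictly convex, with $\psi(0)=\psi(1)=0$ and $\psi'(1)=D_1$. Its minimum $-C_1$ is attained at some $u_*\in(0,1)$. For $x=n\psi'(u)$, define

$$I(x)=ux-n\psi(u),\qquad\omega(x)=n^{-1/2}e^{-I(x)}.$$

Then $I'(x)=u$ and $I(0)=nC_1$. Let $p_u=q\,e^{uS-n\psi(u)}$. For every event $B$,

$$q(B)=e^{-I(x)}\int_Bp_u\,e^{-u(S-x)},\qquad p(B)=e^{x-I(x)}\int_Bp_u\,e^{(1-u)(S-x)}.\tag{6}$$

The following standard estimate is a weak, uniform form of [12].

**Lemma 4.** *For a compact interval $U\subset(0,\infty)$ there is $\kappa\ge1$ such that, for all large $n$ and all $x\in n\psi'(U)$,*

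$$\omega(x)/\kappa\le q(S\ge x+1)\le q(S\ge x)\le\kappa\omega(x),\qquad\mathbb E(S-x)_+\le\kappa\omega(x).$$

*If $U\subset(0,1)$, then also*

$$e^x\omega(x)/\kappa\le p(S\le x-1)\le p(S\le x+2)\le\kappa e^x\omega(x).$$

*Proof.* Under $p_u$, the variable $S-x$ is a sum of $n$ centered i.i.d. terms. Uniformly on $U$, their variance $\sigma^2$ is bounded above and away from zero, and their third absolute moment $\mu_3$ is bounded. By the Berry–Esseen theorem [13], the distribution function of $S-x$ is within $3\mu_3/(\sigma^3\sqrt n)$ of that of $\mathcal N(0,n\sigma^2)$.

Hence every unit interval has probability $O(n^{-1/2})$. Summing (6) over unit intervals gives the upper bounds. For a large enough constant $\ell$ and all large $n$, each of $[1,\ell]$ and $[-\ell,-1]$ has probability at least $n^{-1/2}$. Restricting (6) to these intervals gives the lower bounds. ∎

## B Appendix to Section 3.1

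*Proof of Theorem 1.*

**Lower bound.** In either problem, a feasible pair has $q(a>b)\le\beta$. For (1), this is Markov's inequality. By Lemma 1(a),

$$2K=\mathbb E\big[\varphi(a/q,e^S)+\varphi(b/q,1)\big]\ge\int_{\{a\le b\}}q\,(e^{S/2}-1)_+^2 .$$

The function $(e^{S/2}-1)_+^2$ is nonnegative and nondecreasing in $S$. Among sets of $q$-measure at least $1-\beta$, its integral is therefore smallest on $A^c$. The triangle inequality in $L^2(A^c)$ gives

$$2K\ge\int_{A^c}\Big(\sqrt p-\sqrt{\min\{p,q\}}\Big)^2\ge\Big(\sqrt\alpha-\sqrt{2P_e^*}\Big)_+^2 .$$

**Upper bound for $V$.** Take $A'\subset A$ with $0<q(A')<\beta$, and let $g=p(\cdot\mid A')$. Hölder's inequality gives $\int g^sq^{1-s}\le q(A')^{1-s}$, which is below $\beta$ for small $s$. Lemma 3 with $h=p$ yields a feasible pair $(a,q)$ with $\mathrm C(a,q)=c$. By convexity,

$$\mathrm D(a\|p)\le\mathrm D(g\|p)=-\log p(A').$$

Let $q(A\setminus A')\to0$, which (A1) allows. Then $p(A')\to m$.

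**Upper bound for $V_{\rm EO}$.** Since $\beta<q(S>0)$, we have $p>q$ almost everywhere on $A$. Put $z=\int_{A^c}\min\{p,q\}\in(0,\alpha]$. For $0<\varepsilon\le z$, take $b=q$ and

$$a=(1-\varepsilon)\,p(\cdot\mid A)+\frac\varepsilon z\min\{p,q\}\mathbf 1_{A^c}.$$

Then $a\ge p>q$ on $A$ and $a\le q$ off $A$, so the pair is feasible. By convexity, $2K\le\log(1/m)+\varepsilon\log(1/z)$. Let $\varepsilon\to0$. ∎

## C Appendix to Section 3.2

*Proof of Theorem 2.* Let $(a,b)$ be feasible with parameter $s$. Evaluate $J$ and $F$ at $y_0=a/q$ and $y_1=b/q$. Direct calculation gives

$$\mathbb E\,\varphi(a/q,r)=\mathrm D(a\|p)+\log m+\frac\alpha m,\qquad\mathbb E\,\varphi(b/q,1)=\mathrm D(b\|q),$$

$$\mathbb E\,\gamma\rho^s=\gamma\beta,\qquad\mathbb E\min\{r,\gamma\}=\frac\alpha m+\gamma\beta .$$

Therefore

$$2K-\log\frac1m=\mathbb E\big[F-\min\{r,\gamma\}\big].\tag{7}$$

If $s\le\frac12$, the integrand is nonnegative by Lemma 1(b). If $s>\frac12$, Lemma 1(c) and (2) bound the right side below by a positive number independent of the pair. Together with Theorem 1, this proves (3).

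Now suppose $q(S=t)=0$, so that $r>\gamma$ almost everywhere on $A$. Let $(a_j,b_j)$ be a minimizing sequence. Its parameters are eventually at most $\frac12$. The integrands in (7) are then nonnegative and tend to $0$ in $L^1(q)$. From any subsequence, extract a further one along which they tend to $0$ almost everywhere.

At almost every point of $A$ we have $F_j\to\gamma<(r+\gamma)/2$. Lemma 1(b) forces $\rho_j\ge1$ eventually, so $J_j\le F_j-\gamma\to0$. Hence $a_j\to qr=p/m$ almost everywhere on $A$. With $g=p(\cdot\mid A)$, dominated convergence gives $\int(g-a_j)_+\to0$, which is convergence in total variation.

By lower semicontinuity of KL divergence, $\liminf\mathrm D(a_j\|p)\ge\log(1/m)$. Since $2K_j\to\log(1/m)$, we get $\mathrm D(b_j\|q)\to0$, and $b_j\to q$ by Pinsker's inequality. The initial subsequence was arbitrary, so the whole sequence converges. ∎

## D Appendix to Section 3.3

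We repeatedly use $q(S>t)\le\beta\le q(S\ge t)$. In D.1 and D.2, $\kappa$ is a constant for which Lemma 4 holds on both $[u_*/2,1]$ and $[u_*/2,(\psi')^{-1}(D_1/2)]$.

### D.1 Proof of Theorem 3, part 1

Here $\beta\ge e^L\omega(0)$. Choose $L$ with $e^L>2e\kappa$. Then $\beta>q(S\ge0)$, so $t<0$ and $\alpha\le p(S<0)\le e^{-nC_1}$. In particular, $\log(1/m)\le\frac12$ for large $n$. Using $\omega(-1)\le e\,\omega(0)$,

$$\int_Aq\log r\le\mathbb E(S+1)_+-\beta+\beta\log\frac1m\le e\kappa\,\omega(0)-\frac\beta2<0 .$$

The function $s\mapsto\int_Aq\,r^s$ thus equals $\beta$ at $0$ and has negative derivative there. For $s>0$ it equals $\int g^sq^{1-s}$, where $g=p(\cdot\mid A)$. Lemma 3 with $h=p$ gives a feasible pair with

$$2K\le(1-\varepsilon)\log(1/m)<\log(1/m).\qquad∎$$

### D.2 Proof of Theorem 3, part 2

Since $\beta\le q(S\ge t)\le e^{-t}$, we have $t\le c\le nD_1$. Let $t_0\ge\log12$ be a constant chosen below, and take $L>t_0+\log\kappa$. For large $n$ we have $I(t_0)\le nC_1+t_0$, so Lemma 4 gives $\beta<q(S\ge t_0)$. Hence $t\ge t_0$ and $\gamma\ge12$.

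Condition (2) says that $G>H$, where

$$G=\mathbb E\big[\min\{r,2\gamma\}-\min\{r,\gamma\}\big],$$

$$H=\mathbb E\big[\min\{r,2\gamma\}-\min\{(\sqrt r-1)_+^2,2\gamma\}\big].$$

The integrand of $G$ is nonnegative and equals $\gamma$ on $\{S\ge t+1\}$. Therefore

$$mG\ge e^t\,q(S\ge t+1)\ge e^t\omega(t)/\kappa.\tag{8}$$

The integrand of $H$ is at most $\min\{r,2\sqrt r\}$ and vanishes for $r\ge4\gamma$. On $\{S>t/2\}$ we have $2\sqrt r\le2e^{-t/4}r$. Thus

$$mH\le p(S\le t/2)+2e^{-t/4}\,p(S\le t+2).\tag{9}$$

The derivative of $x-I(x)$ is nonnegative on $[0,nD_1]$. On $[0,3nD_1/4]$, it is at least a constant $\delta>0$. Integrating from $t/2$ to $t$ and applying Lemma 4 gives

$$p(S\le t/2)\le\kappa e^{-\delta t/4}\,e^t\omega(t).$$

If $t\le nD_1/2$, Lemma 4 also gives $p(S\le t+2)\le\kappa e^t\omega(t)$. Otherwise (6) gives

$$p(S\le t+2)\le e^2\sqrt n\,e^t\omega(t)\le e^2\sqrt{2t/D_1}\;e^t\omega(t).$$

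Substituting in (9) and dividing by (8),

$$H/G\le\kappa'\big(e^{-\delta t/4}+(1+\sqrt t)e^{-t/4}\big),$$

where $\kappa'$ and $\delta$ depend only on $R_0,R_1$. Choose $t_0$ so that the right side is below $1$ for all $t\ge t_0$. Theorem 2 now applies. ∎

### D.3 Proof of Theorem 3 for fixed $c_1$

Part 2 covers $C_1<c_1\le D_1$, so let $c_1>D_1$. Take a feasible pair of finite cost, with parameter $s$. Since $S$ has all exponential moments under $p$ and $\mathrm D(a\|p)<\infty$, both $\int a|S|$ and $\mathrm D(a\|q)$ are finite. The function $q(a/b)^s/\beta$ is a density. Nonnegativity of the divergence of $a$ from it gives

$$\mathrm D(a\|q)\ge c+s\,\mathrm D(a\|b).\tag{10}$$

Let $R^{(u)}=R_0^uR_1^{1-u}e^{-\psi(u)}$. The quantity $u\psi'(u)-\psi(u)=\mathrm D(R^{(u)}\|R_1)$ is continuous and increasing for $u\ge1$, starting at $D_1$.

**Case 1: it never reaches $c_1$.** Let $M$ be the essential supremum of $S_1=\log(R_0/R_1)$. For $x<M$, we have $R^{(u)}(S_1>x)\to1$ as $u\to\infty$. Data processing then gives $R_1(S_1>x)\ge e^{-c_1}$. Letting $x\uparrow M$ shows that $M$ is finite and $R_1(S_1=M)\ge e^{-c_1}$.

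Hence $q(S=nM)\ge\beta$. It follows that $S=nM$ almost everywhere on $A$, and $m=e^{nM}\beta$. By (10),

$$\mathrm D(a\|p)=\mathrm D(a\|q)-\int aS\ge c-nM=\log(1/m),$$

which proves (3).

**Case 2: it equals $c_1$ at some $u>1$.** Put $\tau=\psi'(u)$, so that $I(n\tau)=c$. Apply Lemma 4 on a compact neighborhood of $u$ inside $(1,\infty)$. As $I'>1$ there, we have $I(n\tau-\log n)\le c-\log n$. For large $n$ this gives $q(S\ge n\tau)<\beta<q(S\ge n\tau-\log n)$. Using also $m\ge e^t\beta$,

$$n\tau-\log n\le t\le n\tau,\qquad\log(1/m)\le c-n\tau+\log n.\tag{11}$$

By (6), $m\le p(S\ge t)\le e^{t-I(t)}$. The estimate (8) then gives $G\ge n^{-1/2}/\kappa$. Moreover, $\lambda=\log\gamma\ge t\ge n\tau/2$. We consider three ranges of $s$.

*Sub-case 2a: $s\le\frac12$.* Identity (7) and Lemma 1(b) give $2K\ge\log(1/m)$.

*Sub-case 2b: $\frac12<s\le\lambda/(12\log\lambda)$.* Identity (7) and Lemma 1(d) give $2K-\log(1/m)\ge G-5/\lambda^2$, which is positive for large $n$.

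*Sub-case 2c: $s>\lambda/(12\log\lambda)$.* Now $s=\Omega(n/\log n)$. Combine (10) with the identities

$$\mathrm D(a\|p_u)=u\,\mathrm D(a\|p)-(u-1)\mathrm D(a\|q)+n\psi(u),\qquad n\psi(u)=un\tau-c,$$

to obtain

$$2K\ge c-n\tau+\frac1u\mathrm D(a\|p_u)+\Big(1-\frac1u\Big)s\,\mathrm D(a\|b)+\mathrm D(b\|q).\tag{12}$$

Let $B=\{S\ge0\}$. Both $q(B)$ and $p_u(B^c)$ are at most $\mathbb E e^{u_*S}=e^{-nC_1}$; for the second we use $\psi(u)>0$ and $u>u_*$. One of the following holds.

- $a(B^c)\ge\frac13$. Data processing gives $\mathrm D(a\|p_u)\ge nC_1/3-\log2$.
- $b(B)\ge\frac13$. Likewise, $\mathrm D(b\|q)\ge nC_1/3-\log2$.
- $a(B)-b(B)\ge\frac13$. Pinsker's inequality gives $\mathrm D(a\|b)\ge\frac29$.

In each case, (11) and (12) give $2K-\log(1/m)=\Omega(n/\log n)$.

This proves (3). For each large $n$, the excess in Sub-cases 2b and 2c is bounded away from zero. Minimizing sequences therefore eventually have $s\le\frac12$, and the convergence argument of Appendix C applies. Case 1 cannot occur when $S$ has no atoms. ∎

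### D.4 Proof of Corollary 1

**Part 1.** For i.i.d. pairs, $K$ and $E_{\rm FN}$ are $n$ times their single-feature values. It suffices to show that $V>0$ when $n=1$. Suppose that feasible pairs have cost tending to $0$. Along a subsequence, $a_j\to p$ and $b_j\to q$ almost everywhere, and their parameters converge to some $s\in[0,\infty]$. If $s$ is finite, Fatou's lemma gives

$$\beta\ge\int q(p/q)^s\ge e^{-C_1}>\beta .$$

If $s=\infty$, it gives $\beta=\infty$, because $q(p>q)>0$. Both are impossible.

**Part 2.** By D.2, $0\le t\le nD_1$. Lemma 4 gives $\beta=\Theta(\omega(t))$, that is, $I(t)=c-\frac12\log n+O(1)$. On this range $I'\ge u_*$ and $I''=O(1/n)$. Expanding around $n\tau$ yields

$$t=n\tau-\frac{\log n}{2u}+O(1).$$

Lemma 4, applied near $u<1$, now gives

$$\alpha=\Theta(e^t\omega(t))=\Theta(e^{t-c})=\Theta\big(n^{-1/(2u)}e^{-n(c_1-\tau)}\big).$$

The function $I(x)-x$ decreases strictly from $nC_1$ to $0$ on $[0,nD_1]$, so $0<c_1-\tau<C_1$. As $\beta$ and $P_e^*$ are at most $e^{-nC_1}$, both are $o(\alpha)$, and $\alpha\to0$. Hence $V\sim\alpha/2\sim\Delta$.

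For $\beta=e^{-nc_1+o(n)}$, monotonicity of $\alpha$ in $\beta$ and continuity of $\tau$ in $c_1$ give $\alpha=e^{-n(c_1-\tau)+o(n)}$. Also $\beta<q(S>0)$ for large $n$, by Lemma 4. Theorem 1 then gives $V_{\rm EO}(\beta)\sim\alpha/2\sim\Delta$.

**Part 3.** Let $A_0=\{S>n\tau\}$ and $g=p(\cdot\mid A_0)$. For large $n$, Lemma 4 gives $0<q(A_0)<\beta$. By Hölder's inequality, Lemma 3 applies. Taking $h=q$, we obtain a feasible pair $(a,q)$ with $\mathrm C(a,q)=c$ and $\varepsilon\le\beta$.

We have $a-q=(1-\varepsilon)(g-q)$, and $p>q$ on $A_0$. So the Bayes detector of this pair predicts $0$ exactly on $A_0$. By (6), $p(A_0^c)\le e^{-n(c_1-\tau)}$. Convexity and $\tau>0$ give

$$2K\le-\log p(A_0)+ne^{-nc_1}\mathrm D(R_1\|R_0)=O\big(e^{-n(c_1-\tau)}\big).$$

**Part 4.** Inequality (12) holds for every parameter $s$, so $2V\ge c-n\tau$. Theorem 1 and (11) give $2V\le c-n\tau+\log n$. ∎
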